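\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Vi}{V^{\circ}}

\title{Mechanism Design in Min-Cost Flows\\ with Private Costs and Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies flow networks in which each player owns one edge and privately knows both its capacity and its cost per unit of flow. Flow is divisible and earns a unit price. Capacities cannot be over-reported and have a public upper bound, normalized to one. We ask how much surplus must be lost by a mechanism that is truthful in dominant strategies, individually rational, and exactly budget balanced. For every directed network with $n$ inner nodes, we give such a mechanism that loses at most $9n$, whatever the number of players and the volume of flow. It uses no prior, and it pays every coalition its value up to the same additive error. We prove a lower bound of $\omega/144$ for every topology with enough parallel edges, where $\omega$ is the largest number of nodes that can operate in parallel. Hence the optimal worst-case loss is $\Theta(n)$. A second mechanism loses at most one more than the largest number of links (classes of parallel edges) in a minimal cut.
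\end{abstract}

\section{Introduction}

Suppose that the edges of a network belong to different players, who together carry flow from a source to a sink and share the revenue. \citet{HMYC} studied this problem when capacities are private. They showed that any rule selecting from the core invites players to withhold capacity, and they designed a truthful rule based on minimal cuts.

Using an edge is free in their model, so the revenue can be divided without regard to who carries the flow. They left open the case in which edges have costs that are also private. The problem then changes in kind. Payments must cover the costs of the edges that are used, they must discourage players from inflating costs and from hiding capacity, and they must come out of the revenue. As in bilateral trade \citep{MS}, some surplus has to be given up.

The question is how much. In a market for one good with single-unit traders, \citet{McAfee} showed that giving up one trade is enough, however large the market. This paper proves a counterpart for all networks, with private capacities: it is enough to give up a constant number of edge capacities per node, and in general this is necessary.

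\subsection{Main results}

Throughout, each player owns one edge, costs are linear, flow is divisible, and capacities cannot be over-reported. In this overview all capacities are publicly known to be at most $1$. We require dominant strategy incentive compatibility (DSIC), individual rationality (IR), and exact budget balance (BB). The \emph{loss} of a mechanism is the maximum surplus minus the surplus it achieves. A \emph{link} is the set of all edges with a given tail and head, and $n$ is the number of nodes other than the source and the sink.

We first show that the loss can be at least $\omega/144$, where $\omega$ is the largest number of nodes that can operate in parallel (Theorem \ref{thm:lower}). This holds for every topology with enough edges on each link, however thick the market is. For many topologies, including grids and complete layered networks of width at least three, $\omega$ is of order $n$.

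We then extend trade reduction to private capacities, link by link. The resulting LR mechanism loses at most $\mu+1$, where $\mu$ is the largest number of links in a minimal cut (Theorem \ref{thm:lr}). It does not need to know a bound on capacities. However, $\mu$ can be of order $n^2$, and the mechanism sends no flow at all if every link has a single owner.

Our main result is the \emph{perturbed price} (PP) mechanism. It is DSIC, IR and BB on every network, and it loses at most $9n$ (Theorem \ref{thm:main}). It also pays every coalition at least its value minus $9n$. The optimal worst-case loss on $n$ inner nodes is therefore $\Theta(n)$ (Corollary \ref{cor:tight}). If every optimal flow passes at least $k$ units through each inner node, the mechanism also keeps a $1-27n/k$ fraction of the maximum surplus (Proposition \ref{prop:rel}). Table \ref{tab} compares the mechanisms.

\begin{table}[h]
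\centering
\caption{Mechanisms for private costs and capacities (capacities at most $1$)}\label{tab}
\begin{tabular}{lcccc}
\toprule
 & DSIC & IR & BB & Loss\\
\midrule
Competitive prices & $\times$ & \checkmark & \checkmark & $0$\\
VCG & \checkmark & \checkmark & $\times$ & $0$\\
LR mechanism & \checkmark & \checkmark & \checkmark & $\le\mu+1$\\
PP mechanism & \checkmark & \checkmark & \checkmark & $\le 9n$\\
\bottomrule
\end{tabular}
\end{table}

The PP mechanism has three steps. It adds a little random supply or demand at each node, so that withholding $d$ units of capacity changes the probability of any prices by a factor of at most $\exp(d/2)$. It computes competitive prices and excludes the at most $n$ edges whose costs set them. It then restores flow conservation by a rationing rule under which withholding $d$ units multiplies the player's own flow by at most $\exp(-d/2)$. The two factors cancel, which makes the mechanism exactly truthful.

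\subsection{Literature review}

Flow games go back to \citet{KZ}, and the construction of core allocations from dual prices to \citet{Owen}. We take the model of private capacities from \citet{HMYC}. \citet{AT} studied truthful flow mechanisms with one private parameter per edge, without budget balance.

Trade reduction \citep{McAfee} has been extended to supply chains \citep{BN,BW} and to general domains of single-value players \citep{GGP}. The closest network results concern spatially distributed markets. \citet{BNP} gave a truthful mechanism without deficit for such markets, and \citet{SBBA} made the budget balance exact; see \citet{GS} for multi-sided markets. In the spatial model every trader has one unit, and transport has public costs and unlimited capacity. Our model contains these markets when values are bounded and the good is divisible: a seller is an edge from the source, and a buyer with value $z\le1$ is an edge to the sink with cost $1-z$. In our model the carriers are strategic too, and all quantities are private. The idea of excluding the trader who sets the price and rationing the others comes from \citet{McAfee} and \citet{SBBA}.

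Private quantities are a known obstacle to trade reduction. The multi-unit auction of \citet{HSS} is truthful about prices when quantities are public. \citet{Chu} handles multi-unit sellers who face buyers of bundles. The random-sampling mechanism of \citet{MUDA} treats a single good, with richer valuations than ours and with indivisible units. Its relative loss is $O(M\sqrt{\ln k/k})$ when the efficient volume is $k$ and each trader has at most $M$ units; \citet{MIDA} extend the method to several goods. We know of no earlier bound on the loss that is independent of market size and holds on general networks whose edges have private costs and capacities.

Laplace noise and perturbed objectives are standard in differential privacy \citep{DMNS,CMS}. Privacy gives approximate truthfulness \citep{MT}, and \citet{NST} make it exact by occasionally imposing outcomes that punish misreports. Here exactness comes from the rationing rule.

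\section{Preliminaries}

\subsection{Model}

\paragraph{Min-cost flow game.} Let $G=(V,E)$ be a directed graph without loops. Parallel edges and cycles are allowed. No edge enters the source $s$ or leaves the sink $t$. The set of \emph{inner nodes} is $\Vi=V\setminus\{s,t\}$, and $n=|\Vi|\ge1$. Each edge $e$ is a player with a capacity $c_e>0$ and a unit cost $w_e\ge0$.

A flow $f$ satisfies $0\le f_e\le c_e$ and conservation at every inner node. Its value $|f|$ is the amount entering $t$, which is also its revenue. Its \emph{surplus} is $|f|-\sum_e w_ef_e$. For $S\subseteq E$, let $W(S)$ be the maximum surplus of a flow that uses only $S$, and let $\OPT=W(E)$.

A \emph{price vector} is any $\pi\in\R^V$ with $\pi_s=0$ and $\pi_t=1$. For $e=(u,v)$ we write $\Delta_e=\pi_v-\pi_u$. By conservation, every flow satisfies
\begin{equation}\label{eq:walras}
\sum_e f_e\Delta_e=|f|.
\end{equation}
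Its surplus is thus $\sum_e f_e(\Delta_e-w_e)$. With $z^+=\max\{z,0\}$, it follows that
\begin{equation}\label{eq:dual}
W(S)\le\sum_{e\in S}c_e(\Delta_e-w_e)^+\qquad\text{for all } S\subseteq E.
\end{equation}

The \emph{skeleton} of $G$ is the simple digraph whose arcs are the links of $G$. A \emph{cut} is a set of links meeting every $s$-$t$ path, and it is \emph{minimal} if no proper subset is a cut. Let $\mu$ be the largest size of a minimal cut.

\paragraph{Mechanism design.} The graph is public and $(w_e,c_e)$ is private. Player $e$ may report any cost $w'_e\ge0$ and any capacity $c'_e\in(0,c_e]$. A mechanism maps reports to a flow $f$ within the reported capacities and to payments $p$. The payoff of $e$ is $\phi_e=p_e-w_ef_e$. We consider the following properties.

\begin{itemize}
\item[-] {\bf DSIC:} whatever the others report, truthful reporting maximizes $\phi_e$.
\item[-] {\bf IR:} a truthful player has $\phi_e\ge0$.
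\item[-] {\bf BB:} $\sum_ep_e=|f|$. If only $\sum_e p_e\le|f|$ holds, we say that there is \emph{no deficit}.
\item[-] {\bf $\delta$-stability:} under truthful reports, $\sum_{e\in S}\phi_e\ge W(S)-\delta$ for all $S\subseteq E$.
\end{itemize}
Under BB, $0$-stability means selecting from the core, and $\delta$-stability implies a loss of at most $\delta$.

For a randomized mechanism, these properties and the loss refer to expectations unless stated otherwise. Payoffs are linear and the set of flows is convex. Replacing the random flow and payments by their means therefore gives a deterministic mechanism with the same properties.

\subsection{Unavoidable losses}

The two classical efficient mechanisms fail even in large markets.

\begin{example}[VCG violates BB, and competitive prices violate DSIC]
Take the skeleton $s\to v\to t$, with $k$ edges of capacity $1$ and cost $0$ on each link. Every edge has marginal contribution $1$, so the Vickrey--Clarke--Groves (VCG) mechanism pays $2k$ out of a revenue of $k$.

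Now lower one capacity on the second link to $3/4$. The competitive price at $v$ is $0$, and the players on the first link earn nothing. If one of them reports capacity $1/2$, the price jumps to $1$ and she earns $1/2$. This is the manipulation found by \citet{HMYC}.
\end{example}

\begin{definition}[Parallel Nodes]
A set $X\subseteq\Vi$ is \emph{parallel} if $V\setminus X$ can be partitioned into $V_s\ni s$ and $V_t\ni t$ with the following property. Every $x\in X$ lies on an $s$-$t$ path $P_x$ whose nodes before $x$ are in $V_s$ and whose nodes after $x$ are in $V_t$. Let $\omega$ be the largest size of a parallel set.
\end{definition}

\begin{theorem}\label{thm:lower}
Let $k\ge1$ be an integer, and suppose that every link has at least $k\omega$ edges. Every DSIC and IR mechanism with no deficit loses at least $\omega/144$ on some profile with unit capacities and $\OPT\ge k\omega/4$. This holds even if capacities are public.
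\end{theorem}

\begin{proof}
By taking means, we may assume that the mechanism is deterministic. Let $X$ be a parallel set of size $\omega$. For each $x\in X$, mark $k$ edges on the link of $P_x$ entering $x$, and $k$ edges on the link of $P_x$ leaving $x$. Give cost $0$ to all edges on the other links of the paths $P_x$; these links lie inside $V_s$ or inside $V_t$. Give cost $1$ to all other unmarked edges. Each marked edge is independently \emph{expensive}, with cost $3/4$, with probability $q=1/(12k)$, and otherwise has cost $0$. All capacities are $1$. Let $Y$ be the total flow that the mechanism puts on expensive edges.

Fix a marked edge $e$ and the costs of the others. By IR, when $e$ is expensive she is paid at least $3/4$ times her flow. By DSIC, she is paid at least as much when her cost is $0$. Hence $\E p_e\ge\frac34\E[f_e\mid e\text{ is expensive}]$, and the marked edges receive at least $\frac{3}{4q}\E Y$ in expectation.

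Every $s$-$t$ path uses a cost-$1$ edge or a marked edge entering $X$. So the revenue is at most $k\omega$ plus the total flow on cost-$1$ edges. By IR, the unmarked edges are paid at least this last amount. With no deficit, at most $k\omega$ is left for the marked edges, and therefore
\[
\E Y\le\tfrac43\,qk\omega=\omega/9 .
\]

Now decompose the mechanism's flow into paths and cycles. Cycles, and paths with a cost-$1$ edge, have nonpositive surplus. Every other path visits exactly one $x\in X$, entering and leaving on marked edges. The cost-$0$ links inside $V_s$ and $V_t$ are never a bottleneck. Thus $\OPT$ is a sum of separate optima, one for each $x$, and the loss is at least the sum of the nonnegative losses at the nodes $x$.

Suppose that exactly one marked edge $e$ at $x$ is expensive. The optimum at $x$ is then $k-1+\frac14$, whereas the mechanism obtains at most $k-1+\frac14f_e$. This event has probability $2kq(1-q)^{2k-1}\ge\frac16\cdot\frac56=\frac5{36}$. If $R$ is the number of such nodes $x$, the loss is at least $(R-Y)/4$, and
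\[
\E\,\frac{R-Y}{4}\ge\frac14\Big(\frac{5\omega}{36}-\frac{\omega}{9}\Big)=\frac{\omega}{144}.
\]
Hence some profile has loss at least $\omega/144$.

It remains to find such a profile with $\OPT\ge k\omega/4$. We may assume $\omega\ge1$. Let $D$ be the number of expensive edges, so that $\OPT\ge k\omega-D$. If $k\ge 100$, Chebyshev's inequality gives
\[
\Pr[D>3k\omega/4]\le\frac{\omega/6}{(74\omega)^2}<\frac{1}{30000}.
\]
For every $k$ we also have $(1-q)^{2k-1}\ge\exp(-1/6)>0.846$, since $\ln(1-q)\ge-1/(12k-1)$. So in fact $\E[R-Y]\ge(0.141-1/9)\,\omega>\omega/36+\omega/500$. As $R-Y\le\omega$, discarding any event of probability at most $1/500$ leaves a profile with $R-Y\ge\omega/36$. This settles $k\ge100$.

For all $k$, the same conclusion follows from a direct estimate. On the event $\OPT<k\omega/4$, let $D'$ count the expensive edges at nodes that have at least two of them. A node with at most one expensive edge has optimum at least $k/4$, so on this event some node has optimum below $k/4$. If $\omega=1$, then $R=0$ on the event, and it can be discarded at no cost. If $\omega\ge2$ and $R\ge1$, the event forces $D=R+D'\ge3$ and $D>3k\omega/4$. Put $j=\max\{3,\lfloor3\omega/4\rfloor+1\}$. Since $\E D=\omega/6$, we have $\Pr[D\ge j]\le(\omega/6)^j/j!$. For $k=1$ this is at most $1/48$, while $\E[R-Y]\ge(11/72-1/9)\omega=\omega/36+\omega/72$. For $\omega\le3$ we have $R\le 2\omega/3$ on the event, and for $\omega\ge4$ the probability bound is at most $(5/6)^4/24$ when $\omega=5$ and below $1/72$ otherwise. When $\omega=5$, either $R\le3$, or $R=4$ and $\OPT<5/4$ forces $D\ge6$; the event then contributes at most $3(5/6)^4/24+(5/6)^6/720<5/72$ to $\E R$. In each case it contributes at most $\omega/72$ and can be discarded. For $k\ge2$, the nodes with at most one expensive edge have optimum at least $5k/8$, and a node with $d$ expensive edges has optimum at least $k-3d/4$. The event therefore forces $D>k\omega\ge2\omega$, which has probability at most $(\omega/6)^{2\omega+1}/(2\omega+1)!<1/500$.
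\end{proof}

\section{The Link Reduction Mechanism}

A first approach is to hold back one player's capacity on every link. For a link $\ell$ and a price $z\ge0$, define the \emph{reduced supply}
\[
R_\ell(z)=\min_{e\in\ell}\ \sum_{e'\in\ell\setminus\{e\}:\ w_{e'}\le z}c_{e'} .
\]
Let $m_\ell(x)=\min\{z\ge0:R_\ell(z)\ge x\}$, with $m_\ell(x)=\infty$ if there is no such $z$. This function is nondecreasing and left-continuous. Let $K_\ell(x)=\int_0^xm_\ell$.

\begin{definition}[LR Mechanism]
Given the reports, proceed as follows.
(i) Choose the flow $x$ on the skeleton that maximizes $|x|-\sum_\ell K_\ell(x_\ell)$, breaking ties by least Euclidean norm.
(ii) On each link, assign $x_\ell$ to the edges in order of increasing cost, breaking ties by a fixed order. Let $f_e(w_e,c_e)$ be the flow of $e$, with the other reports held fixed.
(iii) Pay $p_e=w_ef_e(w_e,c_e)+\int_{w_e}^\infty f_e(z,c_e)\,dz$.
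\end{definition}

The payment is that of \citet{Myerson}, as used for private capacities by \citet{IK}.

\begin{theorem}\label{thm:lr}
Let $\kappa_\ell$ be the largest capacity on link $\ell$. The LR mechanism is DSIC and IR, has no deficit, and loses at most $\max_M\sum_{\ell\in M}\kappa_\ell$, where $M$ ranges over the minimal cuts. It can be made BB at an additional loss of at most one player's capacity.
\end{theorem}

\begin{proof}
{\bf Monotonicity:} Suppose that $e\in\ell$ lowers her cost or raises her capacity. Then $m_\ell$ falls pointwise. Let $K'_\ell$ and $x'$ be the new function and flow, and suppose that $x'_\ell<x_\ell$. Since $K_\ell-K'_\ell$ is finite and nondecreasing on $[0,x_\ell]$, the change raises the objective at $x$ at least as much as at $x'$. Both flows are then optimal in both problems, which contradicts the tie-breaking rule. So $x'_\ell\ge x_\ell$. Moreover, $e$ does not move back in the order of step (ii). Hence $f_e$ is nonincreasing in $w_e$ and nondecreasing in $c_e$.

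{\bf No deficit:} Let $\theta_\ell=m_\ell(x_\ell)$. For each $e\in\ell$, the other edges of $\ell$ with cost at most $\theta_\ell$ can carry all of $x_\ell$. Raising $w_e$ does not raise $x_\ell$, so $f_e(z,c_e)=0$ whenever $z\ge w_e$ and $z>\theta_\ell$. It follows that $p_e\le\theta_\ell f_e$. Scaling $x$ down slightly cannot improve the objective in step (i), so $\sum_\ell\theta_\ell x_\ell\le|x|$.

{\bf DSIC \& IR:} By monotonicity, a player of type $(w,c)$ who reports $(w',c')$ obtains
\[
(w'-w)f_e(w',c')+\int_{w'}^\infty f_e(z,c')\,dz\le\int_w^\infty f_e(z,c')\,dz\le\int_w^\infty f_e(z,c)\,dz .
\]
The right side is her truthful payoff, and it is nonnegative.

{\bf Loss:} Let $C_\ell(y)$ be the least true cost of carrying $y$ units on $\ell$. The reduced supply is at most the true supply and at least the true supply minus $\kappa_\ell$. Hence $C_\ell\le K_\ell$ and $K_\ell((y-\kappa_\ell)^+)\le C_\ell(y)$. Let $x^*$ give the link totals of an optimal flow, and let $x^\circ$ be a maximum flow under the link capacities $(x^*_\ell-\kappa_\ell)^+$. Some minimum cut is minimal, so $|x^\circ|\ge|x^*|-\max_M\sum_{\ell\in M}\kappa_\ell$. The surplus of the mechanism is at least
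\[
|x|-\sum_\ell K_\ell(x_\ell)\ \ge\ |x^\circ|-\sum_\ell K_\ell(x^\circ_\ell)\ \ge\ \OPT-\max_M\sum_{\ell\in M}\kappa_\ell .
\]

{\bf BB:} Following \citet{Faltings}, fix a player in advance, treat her capacity as zero, and pay her the leftover revenue. Her report has no effect, and $\OPT$ falls by at most her capacity.
\end{proof}

The LR mechanism relies on competition within each link. The next mechanism needs no such competition.

\section{The Perturbed Price Mechanism}

In this section, each inner node $v$ has a public \emph{ceiling} $\sigma_v>0$ that bounds the capacity of every single edge incident to $v$. Put $\Gamma=\sum_{v\in\Vi}\sigma_v$. If all capacities are known to be at most $1$, we can take $\Gamma=n$.

\subsection{Definition}

\paragraph{Prices.} Let $a_e\in\R^{\Vi}$ have entry $+1$ at the head of $e$ and $-1$ at its tail, with the entries at $s$ and $t$ omitted. Given the reports and $b\in\R^{\Vi}$, consider the min-cost flow problem
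\begin{equation}\label{eq:lp}
\begin{aligned}
\max\quad&\sum_{e\text{ enters }t}x_e-\sum_ew_ex_e-\sum_{v\in\Vi}y_v\\
\text{s.t.}\quad&\sum_ex_ea_e+y-y'+b=0,\qquad 0\le x\le c,\qquad y,y'\ge0 .
\end{aligned}
\end{equation}
Here $b_v$ is a fictitious supply at $v$, $y_v$ is a fictitious purchase at price $1$, and $y'_v$ is a fictitious free disposal. They serve only to compute prices.

A \emph{basis} $B$ is a set of $n$ variables with linearly independent columns. Merge $s$ and $t$ into one root, and regard $y_v$ and $y'_v$ as arcs between $v$ and the root. The bases are then the spanning trees. At prices $\pi$, the \emph{reduced profits} of $x_e$, $y_v$ and $y'_v$ are $\Delta_e-w_e$, $\pi_v-1$ and $-\pi_v$. Each basis determines the unique price vector at which its variables have reduced profit zero.

To break ties, number the edges and add $\varepsilon^i$ to the cost of the $i$-th edge. All signs of reduced profits are those taken for all sufficiently small $\varepsilon>0$. A basis $B$ is \emph{admissible} if no variable $y_v$ or $y'_v$ has positive reduced profit. Its set of \emph{winners} $A(B)$ consists of the edges with positive reduced profit. In particular, basic edges are not winners.

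The \emph{basic solution} of $B$ puts the winners at capacity, puts the other nonbasic variables at zero, and solves the equations for the basic variables. Let $P(B)$ be the set of $b$ for which this solution respects all bounds. Then
\begin{equation}\label{eq:shift}
P(B)=Q(B)-\sum_{e\in A(B)}c_ea_e ,
\end{equation}
where the polyhedron $Q(B)$ depends only on $B$ and on the capacities of the basic edges.

\begin{lemma}\label{lem:basis}
For every $b$ there is an admissible basis $B$ with $b\in P(B)$, and its basic solution is the unique optimum of \eqref{eq:lp} with the perturbed costs. For almost every $b$ there is only one such basis. The winners of any basis contain no directed cycle.
\end{lemma}

\begin{proof}
We first check that no nonbasic variable has reduced profit zero. The price $\pi_v$ is a constant plus a signed sum of the perturbed costs on the tree path from the root to $v$. The reduced profit of a nonbasic edge therefore contains its own power of $\varepsilon$. If the tree path to $v$ contains an edge of $E$, then $\pi_v$ and $\pi_v-1$ are nonzero polynomials in $\varepsilon$. Otherwise one of $y_v,y'_v$ is basic, and the other has reduced profit $-1$.

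Problem \eqref{eq:lp} is feasible and bounded, so it has an optimal basis $B$. The optimality conditions say precisely that $B$ is admissible and $b\in P(B)$. As the nonbasic reduced profits are nonzero, the optimum is unique. If $b$ avoids the boundaries of the finitely many polyhedra $P(B)$, then the basic variables are exactly those strictly within their bounds, so $B$ is unique. Finally, the perturbed prices strictly increase along every winner.
\end{proof}

From now on, $\pi^B$ and $\Delta^B$ denote the prices and price differences of $B$ at $\varepsilon=0$. For admissible $B$ we have $0\le\pi^B\le1$. Moreover, $\Delta^B_e\ge w_e$ for winners and $\Delta^B_e\le w_e$ for all other edges, with equality for basic edges.

\paragraph{Rationing.} Let $A\subseteq E$ contain no directed cycle. Let $I_v$ and $O_v$ be the total capacities of the edges of $A$ entering and leaving $v$, and put
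\[
N_v=\max\{I_v,\,O_v,\,4\sigma_v\}\qquad(v\in\Vi).
\]
Set $\alpha_s=\beta_t=1$. For inner nodes define, in topological order and in reverse topological order respectively,
\[
\alpha_v=\frac1{N_v}\sum_{e=(u,v)\in A}c_e\alpha_u,\qquad\quad
\beta_u=\frac1{N_u}\sum_{e=(u,v)\in A}c_e\beta_v .
\]
The \emph{rationed flow} is $r_e(A,c)=\alpha_uc_e\beta_v$ for $e=(u,v)\in A$, and $r_e(A,c)=0$ for $e\notin A$.

To interpret this, consider a walk that leaves node $u$ along edge $e\in A$ with probability $c_e/N_u$ and stops with the remaining probability. Then $\beta_u$ is its probability of reaching $t$. Likewise, $\alpha_v$ is the probability that a backward walk reaches $s$.

\begin{definition}[PP Mechanism]
Given the reports, proceed as follows.
(i) Draw the $b_v$ independently, with densities proportional to $\exp(-|b_v|/(4\sigma_v))$.
(ii) Find the admissible basis $B$ with $b\in P(B)$.
(iii) Send the flow $r=r(A(B),c)$, and pay $p_e=r_e\Delta^B_e$.
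\end{definition}

One draw takes one min-cost flow computation, with lexicographic tie-breaking, and two passes through the network.

\subsection{Main properties}

\begin{theorem}\label{thm:main}
On every network with public ceilings, the PP mechanism is DSIC and $9\Gamma$-stable in expectation, and it is IR and BB for every draw. In particular, its expected loss is at most $9\Gamma$. Its mean is a deterministic mechanism that is DSIC, IR, BB and $9\Gamma$-stable.
\end{theorem}

The proof rests on three properties of rationing. For an edge $e$, let $\lambda_e$ be the sum of $1/(4\sigma_v)$ over its inner endpoints $v$. By the definition of the ceilings,
\begin{equation}\label{eq:lambda}
2\lambda_e\le1/c_e .
\end{equation}

\begin{lemma}\label{lem:ration}
Let $A$ contain no directed cycle, and let $r=r(A,c)$.
\begin{enumerate}
\item[(i)] The vector $r$ is a flow.
\item[(ii)] Its value satisfies $|r|\ge I_t-\sum_{v\in\Vi}(N_v-I_v)$.
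\item[(iii)] If $c'$ is obtained from $c$ by lowering the capacity of $e\in A$ by $d\in[0,c_e)$, then $r_e(A,c')\le\exp(-\lambda_ed)\,r_e(A,c)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By induction, all $\alpha_v$ and $\beta_v$ lie in $[0,1]$, so $0\le r\le c$. At an inner node $v$, the inflow and the outflow both equal $N_v\alpha_v\beta_v$.

(ii) Put $g_e=c_e(1-\alpha_u)$ for $e=(u,v)\in A$. At an inner node $v$, the outflow of $g$ minus its inflow is
\[
O_v(1-\alpha_v)-(I_v-N_v\alpha_v)\le N_v-I_v .
\]
Sum over the inner nodes. Since $g$ vanishes on the edges leaving $s$, the left sides add up to the inflow of $g$ at $t$, which is $I_t-|r|$.

(iii) Let $e=(u,v)$. If $u$ is inner, the sum $N_u\alpha_u$ involves only the numbers $N_z$ of proper ancestors $z$ of $u$ in $A$, and the capacities of edges entering $u$ or these ancestors. By acyclicity, neither $u$ nor $v$ is a proper ancestor of $u$. So $N_u\alpha_u$ does not depend on $c_e$. Symmetrically, if $v$ is inner, $N_v\beta_v$ does not depend on $c_e$. As a function of $c_e$, the flow $r_e$ is therefore a nonnegative constant times $c_e/\prod_zN_z$, where $z$ ranges over the inner endpoints of $e$.

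Let $N'_z$ be the value at $c'$. Since $N_z\le N'_z+d$ and $N'_z\ge4\sigma_z$, we have $\prod_z(N_z/N'_z)\le\exp(\lambda_ed)$. By \eqref{eq:lambda}, we also have $c'_e/c_e\le\exp(-d/c_e)\le\exp(-2\lambda_ed)$. Multiplying the two bounds proves the claim.
\end{proof}

Part (iii) holds even when the bottleneck lies elsewhere in the network. A maximum flow on the winners would not have this property.

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemmas \ref{lem:basis} and \ref{lem:ration}(i), the mechanism outputs a flow.

{\bf IR \& BB:} Only winners carry flow, and they have $\Delta^B_e\ge w_e$. The payments add up to $|r|$ by \eqref{eq:walras}.

{\bf DSIC:} Fix the reports of all players other than $e$. Let her type be $(w_e,c_e)$, and consider a report $(w'_e,c_e-d)$ with $0\le d<c_e$. Primes denote objects computed from this report. Her expected payoff from it is
\begin{equation}\label{eq:dev}
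\sum_B\Pr[b\in P'(B)]\cdot r_e(A'(B),c')\cdot(\Delta^B_e-w_e),
\end{equation}
where $B$ ranges over the bases that are admissible under this report and have $e\in A'(B)$.

No such basis contains $e$. Hence its prices, its admissibility, the polyhedron $Q(B)$, and its winners other than $e$ are all independent of her report.

Discard the terms of \eqref{eq:dev} with $\Delta^B_e\le w_e$, which does not lower the sum. For each remaining basis, $e$ is also a winner when she is truthful, so $A'(B)=A(B)$. By \eqref{eq:shift}, $P'(B)=P(B)+da_e$. Translation by $da_e$ changes the density of $b$ by a factor of at most $\exp(\lambda_ed)$. Together with Lemma \ref{lem:ration}(iii), this gives
\begin{align*}
\Pr[b\in P'(B)]&\le\exp(\lambda_ed)\,\Pr[b\in P(B)],\\
r_e(A'(B),c')&\le\exp(-\lambda_ed)\,r_e(A(B),c).
\end{align*}
So each remaining term is at most the term of the same basis in her truthful expected payoff. All terms of that payoff are nonnegative, and hence it is at least \eqref{eq:dev}.

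{\bf Stability:} Let the reports be truthful. Fix $b$, its basis $B$ and the basic solution $(x,y,y')$, and write $A=A(B)$, $\pi=\pi^B$ and $\Delta=\Delta^B$. For any coalition $S$, inequality \eqref{eq:dual} gives
\[
W(S)-\sum_{e\in S}\phi_e\le\sum_{e\in S\cap A}(c_e-r_e)(\Delta_e-w_e)\le\sum_{e\in A}(c_e-r_e)\Delta_e=:D .
\]
By \eqref{eq:walras} and Lemma \ref{lem:ration}(ii),
\begin{align}
D&=I_t+\sum_{v\in\Vi}\pi_v(I_v-O_v)-|r|\notag\\
&\le\sum_{v\in\Vi}\big[(1-\pi_v)(N_v-I_v)+\pi_v(N_v-O_v)\big].\label{eq:D}
\end{align}
Let $i_v$ and $o_v$ be the totals of $x$ on the basic edges entering and leaving $v$. The constraint of \eqref{eq:lp} at $v$ reads
\begin{equation}\label{eq:bal}
I_v+i_v-O_v-o_v+y_v-y'_v+b_v=0 .
\end{equation}
If $\pi_v<1$, then $y_v$ is nonbasic and equals zero. In that case $O_v-I_v\le i_v+|b_v|$, and so $N_v-I_v\le4\sigma_v+i_v+|b_v|$. If $\pi_v>0$, then $y'_v=0$, and in the same way $N_v-O_v\le4\sigma_v+o_v+|b_v|$. Substituting these bounds in \eqref{eq:D}, and using $\pi_s=0$ and $\pi_t=1$, we obtain
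\[
D\le4\Gamma+\|b\|_1+\sum_{v\in\Vi}\big[(1-\pi_v)i_v+\pi_vo_v\big]
=4\Gamma+\|b\|_1+\sum_{e\text{ basic}}x_e(1-\Delta_e).
\]
Basic edges have $\Delta_e=w_e\ge0$. Assign each basic edge to its endpoint farther from the root of the tree $B$. These endpoints are distinct inner nodes, so
\begin{equation}\label{eq:tree}
\sum_{e\text{ basic}}x_e\le\Gamma .
\end{equation}
Thus $D\le5\Gamma+\|b\|_1$. Since $\E|b_v|=4\sigma_v$, we conclude that $\E D\le9\Gamma$.
\end{proof}

We can now combine the three theorems. For a network with capacities known to be at most $1$, consider the infimum of the worst-case loss over all DSIC, IR and BB mechanisms. Let $L(H)$ be the supremum of this quantity over all networks with skeleton $H$.

\begin{corollary}\label{cor:tight}
Every skeleton $H$ satisfies
\[
\frac{\omega}{144}\le L(H)\le\min\{9n,\ \mu+1\}.
\]
Among skeletons with at most $n$ inner nodes and minimal cuts of at most $\mu\ge1$ links, the largest value of $L(H)$ is $\Theta(\min\{n,\mu\})$.
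\end{corollary}

\begin{proof}
The inequalities are Theorems \ref{thm:lower}, \ref{thm:lr} and \ref{thm:main}. For the last statement, take $\min\{n,\mu\}$ internally disjoint $s$-$t$ paths of length two.
\end{proof}

\begin{remark}
The bounds match, up to a constant factor, for many individual topologies. If every inner node has a link from $s$ and a link to $t$, as in a spatial market, then $\omega=n$ whatever the other links are. Next consider a layered network whose consecutive layers are completely joined and whose inner layers have at least three nodes. Putting one node of each inner layer in $V_s$ and one in $V_t$ shows that $\omega\ge n/3$. In a large square grid with two-way links and terminals at opposite corners, two interlocking combs give $\omega=\Omega(n)$.
\end{remark}

\subsection{More discussions on the guarantees}

An additive bound says little when all profit margins are small. In thick networks, the PP mechanism also has a relative guarantee of the kind proved by \citet{McAfee}.

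\begin{proposition}\label{prop:rel}
Suppose that every flow of maximum surplus sends at least $T>0$ units into every inner node. Then the expected surplus of the PP mechanism is at least $(1-27\Gamma/T)\,\OPT$.
\end{proposition}

\begin{proof}
Let $z^b$ be the unique optimum of \eqref{eq:lp} with the perturbed costs, and put $Z=\|b\|_1$. A path that starts with a purchase or ends with a disposal has negative perturbed profit. So $z^0$ has $y=y'=0$, and it is a flow of maximum surplus.

In the graph with $s$ and $t$ merged, decompose $z^b-z^0$ into simple paths and cycles that agree with it in sign. A cycle could be added to $z^0$ and also subtracted from $z^b$. By uniqueness, both changes would strictly lower the objective, which is impossible. So there are only paths, and their total weight is at most $Z$. Each path uses at most two of the arcs $y_v,y'_v$, and it changes the inflow of any inner node by at most its weight. With \eqref{eq:bal} and \eqref{eq:tree}, this yields
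\[
N_v\ge I_v\ge T-Z-\Gamma,\qquad\quad\sum_{v\in\Vi}|I_v-O_v|\le2\Gamma+3Z .
\]

The recursion for $\alpha$ shows that $1-\alpha_v$ is at most $(N_v-I_v)/N_v$ plus the largest value of $1-\alpha_u$ over the predecessors $u$ of $v$. Hence $1-\alpha_u\le\sum_{v\in\Vi}(N_v-I_v)/N_v$ for all $u$. A symmetric bound holds for $\beta$. Every winner therefore has $r_e\ge(1-\xi)c_e$, where
\[
\xi=\sum_{v\in\Vi}\frac{2N_v-I_v-O_v}{N_v}\le\sum_{v\in\Vi}\frac{8\sigma_v+|I_v-O_v|}{N_v}.
\]
By \eqref{eq:dual}, the surplus is at least $(1-\xi)\OPT$. If $11\Gamma+4Z<T$, then
\[
\xi\le\frac{10\Gamma+3Z}{T-Z-\Gamma}\le\frac{11\Gamma+4Z}{T}.
\]
Since the surplus is always nonnegative, it is at least $(1-(11\Gamma+4Z)/T)\OPT$ in all cases. It remains to use $\E Z=4\Gamma$.
\end{proof}

\citet{HMYC} also require \emph{strong individual rationality} (SIR). In our setting it says that $\phi_e\ge W(\{e\})$, and that $\phi_e>0$ whenever $e$ raises the value of some coalition.

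\begin{proposition}
On every network with public ceilings, there is a mechanism that is DSIC, SIR, BB and $10\Gamma$-stable.
\end{proposition}

\begin{proof}
Run the PP mechanism with probability $1-1/|E|$. Otherwise draw the inner prices independently and uniformly from $[0,1]$, let $A=\{e:\Delta_e>w_e\}$, send $r(A,c)$, and pay $r_e\Delta_e$. This branch is IR and BB. It is DSIC because the prices ignore the reports and $r_e$ is nondecreasing in $c_e$.

In both branches an $s$-$t$ edge has payoff $W(\{e\})=c_e(1-w_e)^+$, and every other edge has $W(\{e\})=0$. The other edges have total capacity at most $|E|\Gamma$, so the new branch is $|E|\Gamma$-stable and the mixture is $10\Gamma$-stable.

If $e$ raises the value of some coalition, she lies on an $s$-$t$ path of cost less than $1$. With positive probability this whole path is in $A$, and then her payoff is positive.
\end{proof}

\begin{remark}
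In the cost-free model of \citet{HMYC}, the entire max-flow value must be distributed. Given public ceilings, fix a player $j$, pay the others their mean PP payments in the network without $j$, and give $j$ the rest of the max-flow value. Her payoff is nonnegative and nondecreasing in $c_j$, and removing her lowers the value of a coalition by at most $c_j$. This rule is therefore DSIC and $(9\Gamma+c_j)$-stable, although no $0$-stable rule is truthful in general.
\end{remark}

\section{Conclusion}

We studied flow networks in which each player owns one edge with a private linear cost and a private capacity. When capacities have a public bound and cannot be over-reported, truthfulness, voluntary participation and exact budget balance together cost $\Theta(n)$ edge capacities of surplus in the worst case. The number of players does not enter this bound, and the payoffs are within the same additive error of satisfying every core constraint.

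Several questions remain. The PP mechanism needs public ceilings while the LR mechanism does not, and we do not know whether a loss linear in $n$ is possible without them. A draw of the PP mechanism is easy to compute, but we have no efficient way to compute its mean exactly. For some skeletons, such as long ladders, $\omega$ is much smaller than both $n$ and $\mu$, so Corollary \ref{cor:tight} does not determine $L(H)$. Finally, we have not treated players who own several edges, and we make no claim about the split-proofness, merge-proofness and cross monotonicity properties of \citet{HMYC}.

\end{document}
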